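# Shortest rigid networks need only linearly many Steiner vertices in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite metric space and a set $T$ of terminals, we look for a shortest graph that contains $T$ and is generically rigid in $\mathbb R^d$. Jordán, Kobayashi, Mahara, and Makino proved that for $d=2$ some optimal solution has fewer than $15|T|$ vertices. Their argument relies on Laman's theorem and on local reductions specific to the plane.

We show that a linear bound holds in every dimension: there is always an optimal solution with at most $c_d|T|$ vertices, where $c_d$ is a non-explicit constant depending only on $d$. Hence, for fixed $d$, this metric problem can be solved on $n$ points in time $n^{O(|T|)}$. We also prove that for every fixed $d\ge 2$ it is W[1]-hard when parameterized by $|T|$, in contrast with the Steiner tree problem.

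**Keywords:** Rigid graph; Steiner problem; Rigidity matroid; Parameterized complexity

## 1 Introduction

Let $d$ be a fixed positive integer. Throughout this paper *rigid* means generically rigid in $\mathbb R^d$ (see Section 2). An instance of the *metric shortest $T$-rigid subgraph problem* consists of a complete graph $G=(V,E)$, a non-empty set $T\subseteq V$ of terminals, and a length function $w:E\to\mathbb R_+$ satisfying the triangle inequality. The task is to find a rigid subgraph $H$ with $T\subseteq V(H)$ whose total length $w(H)$ is minimum. The vertices in $V(H)-T$ are the *Steiner vertices* of $H$. For $d=1$ this is the metric Steiner tree problem.

### 1.1 Previous work

The problem was introduced by Jordán, Kobayashi, Mahara, and Makino [7] as a case of their Steiner problem for count matroids. For $d=2$ they proved that it is NP-hard and that some optimal solution has at most $15|T|-1$ vertices. This gives a polynomial algorithm for fixed $|T|$. They also showed that without the triangle inequality the problem is NP-hard for two terminals. Higher dimensions appear in their concluding remarks, in connection with the Steiner ratio and a local variant.

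Bounds on the number of Steiner vertices are also known for $k$-edge-connected networks [6] and for directed networks [12]. We are not aware of any earlier bound for rigid networks with $d\ge3$.

### 1.2 Motivation and new results

Is the linear bound of [7] a feature of the plane? Its proof eliminates the Steiner vertices of degree two and three, and analyses those of degree four by Laman's theorem. This suffices because the average degree is below four. In $\mathbb R^d$ the corresponding reductions handle degrees $d$ and $d+1$, whereas the average degree is close to $2d$. Moreover, rigidity is no longer described by a count. See [10] for the difficulties with inductive constructions in higher dimensions.

Our main result (Theorem 5.3) is that for every $d$ some optimal solution has at most $c_d|T|$ vertices. Thus the metric problem is polynomially solvable whenever $d$ and $|T|$ are fixed (Corollary 5.4). The constant $c_d$ is not explicit, so we do not improve the constant of [7] in the plane.

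We also show that for $d\ge2$ linearly many Steiner vertices may be needed, and that the problem is W[1]-hard with parameter $|T|$ (Theorem 3.1). For $d=1$ it is fixed-parameter tractable [4].

The proof of the main result has two parts. In Section 4 we give every vertex of an optimal solution a height. We compare the solution with the one obtained by replacing everything below a given height by a few rigid bodies. This shows that the sublevel sets, taken along a geometric sequence of heights, have only $O(|T|)$ internal degrees of freedom in total.

In Section 5 we encode a large family of reductions by the variables of a determinant. Although we cannot tell whether a particular reduction preserves rigidity, the determinant has degree $O(|T|)$. Hence all but $O(|T|)$ of the reductions can be performed together. If the solution were too large, this would produce a shorter one.

Several ideas are borrowed from other areas. The comparison is modelled on the monotonicity formula of geometric measure theory (see [1]), and the greedy choice of centres follows facility location [9]. We also use Lovász's exterior product argument [8] and the maximal monomial argument behind the Combinatorial Nullstellensatz [2].

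## 2 Preliminary results

We put $t=|T|$, $D=\binom{d+1}{2}$, and $w(vv)=0$. All graphs are simple. The constants hidden in $O(\cdot)$ depend only on $d$.

### 2.1 Rigid graphs

Fix a generic placement $p$ of the vertices in $\mathbb R^d$; it is unrelated to $w$. The *row* $\rho(uv)$ of a pair $uv$ has $p(u)-p(v)$ in the $d$ coordinates of $u$, has $p(v)-p(u)$ in those of $v$, and is zero elsewhere. Let $L(X)$ be the span of the rows of all pairs in $X$. If $|X|\ge d$ then $\dim L(X)=d|X|-D$.

A graph on $X$ is *rigid* if the rows of its edges span $L(X)$. It is *independent* if they are linearly independent, and *minimally rigid* if both conditions hold. A *motion* of a graph is a vector orthogonal to its rows. A graph is rigid if and only if all its motions are *trivial*, that is, induced by infinitesimal isometries of $\mathbb R^d$. A trivial motion that vanishes on $d$ vertices is zero.

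The following facts are standard, see [3]. Part (iv) is Whiteley's vertex splitting theorem [13].

**Lemma 2.1.**

*(i) A rigid graph is connected. If it has more than $d$ vertices, then its minimum degree is at least $d$.*

*(ii) If $v$ has degree $d$ in a graph $J$, then $J$ is rigid if and only if $J-v$ is rigid. Adding a vertex of degree at most $d$ preserves independence.*

*(iii) The union of two rigid graphs with at least $d$ common vertices is rigid.*

*(iv) Let $F$ be a set of $d$ vertices of a rigid graph, and let $a\in F$ be adjacent to all of $F-a$. Add a new vertex $b$ adjacent to all of $F$, and replace any set of edges $ua$ with $u\notin F$ by the edges $ub$. The resulting graph is rigid.*

By (ii), if $|F|=d$ and $u\notin F+v$, then
$$\rho(uv)\in L(F+v)+\operatorname{span}\{\rho(ua):a\in F\}.\tag{1}$$

### 2.2 Small cuts

An *immersion* of $J$ in $J'$ maps the vertices of $J$ injectively to vertices of $J'$, and maps the edges to edge-disjoint paths joining the images of their ends. We need the labelled immersion theorem of Robertson and Seymour in the following form.

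**Theorem 2.2.** [11] *Every infinite sequence of finite graphs with vertex labels from a fixed finite set has an infinite subsequence in which each graph has a label-preserving immersion in every later one.*

Call an optimal solution *extremal* if it is minimally rigid and no optimal solution has fewer vertices.

**Lemma 2.3.** *For every $k$ there is a positive integer $q(k)$, depending only on $k$ and $d$, with the following property. If $H$ is an extremal solution and at most $k$ edges of $H$ leave a set $X\subseteq V(H)-T$, then $|X|\le q(k)$.*

*Proof.* Suppose not, and take such pairs $(H_n,X_n)$, from various instances, with $|X_n|$ strictly increasing. Choose a set $S_n\subseteq V(H_n)-X_n$ of size at most $\max\{k,d\}$ that contains the neighbours of $X_n$, such that $|S_n|\ge d$ or $S_n=V(H_n)-X_n$. Passing to a subsequence, we identify all $S_n$ with one set $S$ so that the graphs $H_n[S]$ coincide.

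Let $I_n$ be the graph on $X_n\cup S$ formed by the edges meeting $X_n$, and let $J_n=H_n-X_n$. By Theorem 2.2 we may assume that for $m<n$ there is an immersion of $I_m$ in $I_n$ that fixes $S$ pointwise. It places a copy of $I_m\cup J_n$, glued along $S$, on a proper subset of $V(H_n)$ containing the terminals. By the triangle inequality this copy is no longer than $H_n$. Hence $I_m\cup J_n$ is not rigid. If $|S|<d$ then $J_n=J_m$, a contradiction. So $|S|\ge d$.

Place all these graphs generically, with a common placement of $S$. Let $A_n$ and $B_n$ be the spaces of restrictions to $S$ of the motions of $I_n$ and $J_n$, respectively, taken modulo the trivial motions. Since $H_n$ is rigid, $A_n\cap B_n=0$.

A motion of $I_n$ or $J_n$ that vanishes on $S$ extends by zero to a motion of $H_n$, and is therefore zero. Thus $A_m\cap B_n=0$ would imply that $I_m\cup J_n$ is rigid. It follows that $A_m\cap B_n\ne0$ for $m<n$.

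Let $\alpha_n$ and $\beta_n$ be the exterior products of bases of $A_n$ and $B_n$. Then $\alpha_n\wedge\beta_n\ne0$, while $\alpha_m\wedge\beta_n=0$ for $m<n$. So no $\alpha_n$ is spanned by its predecessors. This is impossible in a finite-dimensional exterior algebra. $\square$

## 3 A hardness result

**Theorem 3.1.** *For every fixed $d\ge2$, the metric shortest $T$-rigid subgraph problem is W[1]-hard when parameterized by $|T|$. Furthermore, there are instances with arbitrarily large $|T|$ in which every optimal solution has $|T|/2$ Steiner vertices.*

*Proof.* We reduce from MULTICOLOURED CLIQUE, which is W[1]-hard [5]: given a $k$-partite graph, decide whether it has a clique of size $k$. We may assume that there is an edge between any two classes.

Subdivide every edge, and for each pair of classes form a new class from the subdividing vertices between them. Add isolated vertices as singleton classes until the number $m$ of classes satisfies $m>d$ and $\gcd(m,d)=1$. Call the resulting graph $G_0$ and its classes $U_i$, $i\in\mathbb Z_m$.

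A transversal of the classes induces at most $k(k-1)$ edges of $G_0$, and equality is attainable if and only if the clique exists. The induced graph is 2-degenerate, so it is independent by Lemma 2.1(ii).

Put $\varepsilon=1/(dm)$ and $N=dm+1$. Two vertices of $G_0$ are at distance $1$ if they are adjacent, and at distance $1+\varepsilon$ otherwise. For each $i$ add two terminals, at distance $N$ from every vertex of $U_i\cup\dots\cup U_{i+d-1}$ and at distance $N+1$ from the other vertices of $G_0$. Any two terminals are at distance $2N$. This defines a metric, and $t=2m$ depends only on $k$ and $d$.

Take a minimally rigid graph on a transversal, and join each terminal to its $d$ nearest vertices in the transversal. This is a solution of length less than
$$Ndt+dm-D+1.\tag{2}$$

Let $H$ be optimal. It is minimally rigid, and its length is at least $N$ times the sum of the degrees of the terminals. So every terminal has degree exactly $d$. By Lemma 2.1(i),(ii), no two terminals are adjacent, and $H-T$ is minimally rigid with at least $d$ vertices.

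Let $x_i=|V(H)\cap U_i|$ and $y_i=x_i+\dots+x_{i+d-1}$. Then $H-T$ has $\sum_i y_i-D$ edges, and
$$w(H)\ge Ndt+2\sum_i\max\{d-y_i,0\}+\sum_i y_i-D=Ndt+dm-D+\sum_i|y_i-d|.$$
By (2) we have $y_i=d$ for all $i$. Hence $x_i=x_{i+d}$, and $\gcd(m,d)=1$ gives $x_i=1$ for all $i$. This proves the second assertion.

The edges of $G_0$ induced by a transversal extend to a minimally rigid graph on it. Therefore the optimum equals $Ndt+(1+\varepsilon)(dm-D)-\varepsilon k(k-1)$ if and only if the clique exists. $\square$

## 4 The structure of an extremal solution

Adding a sufficiently small positive constant to all edge lengths preserves the triangle inequality and creates no new optimal solutions. So we may assume that all edge lengths are positive. In this section and the next, $H$ is an extremal solution, and until Corollary 5.4 we write $V=V(H)$ and $E=E(H)$. Put
$$M=q(27d^2)+d,\qquad \delta=\frac1{40dM},\qquad\lambda=1+\delta .$$
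Our goal is to show that $|V|=O(t)$, so we assume $|V|\ge M$.

### 4.1 Centres, frames, and heights

Let $r(v)$ be the least radius for which the closed ball around $v$ contains at least $M$ vertices of $V$. Scan the vertices in non-decreasing order of $r$, and declare $v$ a *centre* if $w(vz)>8r(v)$ for all earlier centres $z$. Let $Z$ be the set of centres. Thus $w(zz')>8\max\{r(z),r(z')\}$ for distinct centres.

For each $z\in Z$ choose a *frame* $F_z$ consisting of $d$ vertices within distance $r(z)$ of $z$. The *height* of $v$ is
$$\varphi(v)=\min_{z\in Z}\big(\max\{w(vz),r(z)\}+r(z)\big).$$
Fix a minimizer $z(v)$ and write $F(v)=F_{z(v)}$. The definitions give the following properties.

(a) We have $|\varphi(u)-\varphi(v)|\le w(uv)$. The centre $z(v)$ and all vertices of $F(v)$ are within distance $\varphi(v)$ of $v$.

(b) We have $\varphi(v)\le9r(v)$. So fewer than $M$ vertices are at distance less than $\varphi(v)/9$ from $v$.

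(c) If $z\in Z$ and $w(vz)<2r(z)$, then $z(v)=z$. In particular the frames are disjoint, and $\varphi=2r(z)$ on $F_z$.

The *slack* of an ordered pair is
$$s(u,v)=w(uv)+\varphi(v)-\varphi(u).$$
It is non-negative and satisfies the triangle inequality.

For $\theta\ge0$ let $X_\theta=\{v:\varphi(v)\le\theta\}$. A centre $z$ is *active* at $\theta$ if $2r(z)\le\theta$. Form an auxiliary graph on the active centres by joining those at distance at most $6\theta$. Partition $X_\theta$ into *$\theta$-clusters* according to the component of this graph that contains $z(v)$.

A cluster containing $v$ contains $F(v)$. Two vertices of $X_\theta$ at distance at most $4\theta$ lie in the same cluster. Each $\theta$-cluster is contained in a $\theta'$-cluster whenever $\theta'\ge\theta$.

Next we construct, for each cluster, a rigid graph on the union of its frames, called its *core*. Let $\theta$ increase from zero. When a centre becomes active, add all edges within its frame. When a pair $z,z'$ joins two components of the auxiliary graph, add all edges between $F_z$ and $F_{z'}$. Simultaneous events are processed one at a time. The cores are rigid by Lemma 2.1(iii).

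Let $\kappa(\theta)$ be the total length of the cores at $\theta$, plus $d\sum_{v\in T\cap X_\theta}\varphi(v)$. An event at time $\theta$ adds length at most $d^2\theta$ if it is of the first kind, and at most $7d^2\theta$ if it is of the second kind. There are at most $|Z|$ events of each kind, so
$$\int_0^\infty\kappa(\theta)\,\frac{d\theta}{\theta^2}\le8d^2|Z|+dt.\tag{3}$$

### 4.2 The comparison inequality

Let $X\subseteq X_\theta$. An edge of $H$ is *internal*, with respect to $\theta$ and $X$, if both its ends are in $X$ and its length is at most $4\theta$. Let $L_\theta(X)$ be the direct sum of the spaces $L(A\cap X)$ over all $\theta$-clusters $A$. Define
$$f_\theta(X)=\dim L_\theta(X)-|\{e:e\text{ is internal}\}|,$$
$$\Psi_\theta(X)=\sum_{e\text{ not internal}}\ \sum_{v\in e\cap X}\varphi(v)-\sum_{e\text{ internal}}w(e).$$
The rows of the internal edges are independent and lie in $L_\theta(X)$. Hence $f_\theta(X)\ge0$.

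**Lemma 4.1.** *If $0\le\theta'\le\theta$ and $X_{\theta'}\subseteq X\subseteq X_\theta$, then*
$$\theta' f_\theta(X)\le\Psi_\theta(X)+\kappa(\theta).$$
*In particular, the right-hand side is non-negative for every $X\subseteq X_\theta$.*

*Proof.* The rows of $H-X$ are independent modulo $L_\theta(X)$, since they vanish on $X$. Extend $E(H-X)$ to a set $N$ of non-internal edges whose rows form a basis of $L(V)/L_\theta(X)$. As $|E|=\dim L(V)$, exactly $f_\theta(X)$ non-internal edges are missing from $N$, and all of them meet $X$.

Put $\hat w(e)=w(e)+\sum_{v\in e\cap X}\varphi(v)$. Consider a non-internal edge $e$ that meets $X$. Either it has an end $u\notin X$, and then $\hat w(e)\ge\varphi(u)>\theta'$, or it is longer than $4\theta$. Therefore
$$\hat w(N)\le w(H)+\Psi_\theta(X)-\theta'f_\theta(X).$$

For each cluster $A$, let $A^*$ consist of $A\cap X$ and the frames in $A$. The complete graphs on the sets $A^*$, together with $N$, form a rigid graph on $V$.

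Suppose that $uv$ is an edge of this graph with $v\in A^*$ and $u\notin A^*$, where $v$ belongs to no frame. By (1) and the exchange property, we can delete $uv$ or replace it by some $ua$ with $a\in F(v)$, keeping the graph rigid. This increases the length of the edge by at most $\varphi(v)$. We do this as long as possible; each end of an edge is moved at most once.

Now the non-frame vertices of $A^*$ have neighbours only in $A^*$. By Lemma 2.1(ii) we may delete them and use the core of $A$ in place of the complete graph. Finally, we restore each deleted terminal $v$ by joining it to $F(v)$. The result is a feasible solution of length at most $\hat w(N)+\kappa(\theta)$, and the lemma follows from the optimality of $H$. $\square$

We shall integrate this inequality. Let $\psi\ge\varphi$ be a function on $V$, and put $X^\psi_\theta=\{v:\psi(v)\le\theta\}$. As $\theta$ grows, the edge $e=uv$ becomes internal at $\theta_e=\max\{\psi(u),\psi(v),w(e)/4\}$. Its contribution to $\int_0^\infty\Psi_\theta(X^\psi_\theta)\theta^{-2}d\theta$ is $-\tau_e$, where
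$$\tau_e=\frac{\varphi(u)+\varphi(v)+w(e)}{\theta_e}-\frac{\varphi(u)}{\psi(u)}-\frac{\varphi(v)}{\psi(v)}.$$
Thus (3) gives
$$\sum_{e\in E}\tau_e+\int_0^\infty\big(\Psi_\theta(X^\psi_\theta)+\kappa(\theta)\big)\frac{d\theta}{\theta^2}\le8d^2|Z|+dt.\tag{4}$$
The integrand is non-negative by Lemma 4.1.

**Lemma 4.2.** $|Z|\le10t$.

*Proof.* For $z\in Z$ let $B_z=\{v:w(vz)<2r(z)\}$. These sets are disjoint. Let $\psi=3r(z)$ on $B_z$, and let $\psi=\varphi$ outside these sets. Define $y_z=1-\varphi/\psi$ on $B_z$ and $y_z=0$ elsewhere. We claim that every edge $e=uv$ satisfies
$$\tau_e\ge\sum_{z\in Z}|y_z(u)-y_z(v)|.\tag{5}$$

If $u,v\in B_z$, then $\tau_e=w(e)/(3r(z))$, and (5) follows from (a). Otherwise it suffices to show that $\varphi(u)+\varphi(v)+w(e)\ge2\theta_e$. This is clear if $\theta_e$ equals $w(e)/4$, $\varphi(u)$, or $\varphi(v)$.

So suppose that $\theta_e=3r(z)$, where $u\in B_z$ and $v\notin B_z$. If $z(v)=z$, then the sum is at least $2\varphi(v)\ge6r(z)$. If $z(v)\ne z$, then it is at least the distance between these two centres, which exceeds $8r(z)$. This proves (5).

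At least $|Z|-t$ of the sets $B_z$ contain no terminal. For such a $z$ and $0\le\xi<1/3$, the set $\{v:y_z(v)>\xi\}$ has at least $M$ vertices. By Lemma 2.3, more than $27d^2$ edges leave it. Integration over $\xi$ gives $\sum_{uv\in E}|y_z(u)-y_z(v)|\ge9d^2$. Now (4) and (5) yield $9d^2(|Z|-t)\le8d^2|Z|+dt$, and the lemma follows. $\square$

Next we apply (4) with $\psi=\varphi$. For an edge $e=uv$ with $\varphi(u)\ge\varphi(v)$ we have $\tau_e\ge\min\{2,s(u,v)/\varphi(u)\}\ge0$. Call $e$ *loose* if $s(u,v)\ge\delta\varphi(u)$. By (4) and Lemma 4.2 there are $O(t)$ loose edges.

For $\xi\in[0,1)$ and $k\in\mathbb Z$ put
$$\theta_k=\lambda^{k+\xi},\quad V_k=X_{\theta_k},\quad f_k=f_{\theta_k}(V_k),\quad \Phi_k=\frac{\Psi_{\theta_k}(V_k)+\kappa(\theta_k)}{\theta_k}.$$
The average of $\sum_k\Phi_k$ over $\xi$ is the integral in (4) divided by $\ln\lambda$. Using also Lemma 4.1, we may therefore fix $\xi$ so that
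$$\sum_k f_k\le\sum_k\Phi_k=O(t).\tag{6}$$

### 4.3 Bands and blocks

The set $V_k-V_{k-1}$ is *band $k$*. The vertex sets of the components that it induces in $H$ are *blocks*. For a subset $U$ of band $k$ we use the following notation:

- $i(U)$ is the number of edges induced by $U$;
- $m(U)$ is the number of edges of $H[V_k]$ that meet $U$;
- $\operatorname{up}(U)$ is the number of edges between $U$ and $V-V_k$.

These quantities are additive over subsets of distinct blocks of a band.

**Lemma 4.3.** *We can mark a family of blocks, with $O(t)$ vertices and $O(t)$ incident edges in total, so that the following holds. Every unmarked block $Y$ has fewer than $M$ vertices and contains no terminal, no frame vertex, and no end of a loose edge. Moreover,*
$$\operatorname{up}(U)+i(U)\le d|U|\le m(U)\quad\text{for all }U\subseteq Y,\tag{7}$$
*with equality throughout for $U=Y$.*

*Proof.* A non-loose edge within band $k$ has length at most $2\delta\theta_k$, and $2M\delta\theta_k<\theta_{k-1}/9$. By (b), a set connected by such edges has fewer than $M$ vertices. So a block inducing $j$ loose edges has fewer than $M(j+1)$ vertices.

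Mark all blocks containing a terminal, a frame vertex, or an end of a loose edge. They have $O(t)$ vertices in total. Every other block has fewer than $M$ vertices, and we shall mark only $O(t)$ of these.

Let $U$ lie in the unmarked blocks of band $k$. The edges counted by $m(U)$ are not loose, so they are internal with respect to $\theta_k$ and $V_k$. Every cluster keeps a frame when $U$ is removed. Hence
$$f_{\theta_k}(V_k-U)=f_k+m(U)-d|U|.\tag{8}$$

*Step 1.* Since the left-hand side of (8) is non-negative, at most $f_k$ unmarked blocks of band $k$ have a subset $U$ with $m(U)<d|U|$. Mark them. By (6) there are $O(t)$ such blocks altogether.

*Step 2.* The sum of $m(Y)-d|Y|$ over all blocks is $|E|-d|V|=-D$. Negative terms come only from marked blocks, so
$$\sum_Y\big|m(Y)-d|Y|\big|=O(t).\tag{9}$$
Mark the $O(t)$ blocks with $m(Y)>d|Y|$. Every unmarked block now has $m(Y)=d|Y|\le dM$.

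*Step 3.* Again let $U$ lie in the unmarked blocks of band $k$, and consider the change in $\Psi_{\theta_k}$ when $U$ is removed from $V_k$. An edge counted by $\operatorname{up}(U)$ contributes at most $-\theta_{k-1}$. An edge inside $U$ contributes at most $2\delta\theta_k$. An edge $uv$ with $u\in U$ and $v\in V_k-U$ contributes $w(uv)+\varphi(v)\le(1+2\delta)\theta_k$.

Lemma 4.1 with $\theta'=\theta_{k-1}$, together with (8), gives
$$f_k+m(U)-d|U|\le\lambda\Phi_k-\operatorname{up}(U)+\lambda\big(m(U)-i(U)\big)+2\lambda\delta\, m(U).$$
Consequently
$$\operatorname{up}(U)+i(U)-d|U|\le2\Phi_k+5\delta\, m(U).$$
Suppose that $j$ unmarked blocks of band $k$ violate the first inequality of (7), and let $U$ be the union of one violating subset from each. We obtain $j\le2\Phi_k+j/8$. Mark these blocks; by (6) there are $O(t)$ of them altogether.

*Step 4.* Let $U$ be the union of the marked blocks of band $k$. Internal edges have length at most $4\theta_k$, so Lemma 4.1 applied to $V_k-U$ gives
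$$0\le\theta_k\Phi_k-\theta_{k-1}\operatorname{up}(U)+5\theta_k\, m(U).$$
By (6) and (9), the marked blocks have $O(t)$ incident edges in total.

The sum of $\operatorname{up}(Y)+i(Y)-d|Y|$ over all blocks is $-D$. Its positive terms come from marked blocks and add up to $O(t)$. So only $O(t)$ unmarked blocks give negative terms, and each of them has at most $2dM$ incident edges. Marking them completes the proof. $\square$

## 5 Optimal solutions with few Steiner vertices

### 5.1 Cells and patches

Direct every edge between different bands downwards. Let $Y$ be an unmarked block of band $k$. By (7), each $U\subseteq Y$ is joined to $V_k-U$ by at least $\operatorname{up}(U)$ edges, with equality for $U=Y$. By Menger's theorem, the edges entering $Y$ can be paired with the edges leaving $Y$ by edge-disjoint, possibly trivial, paths in $H[Y]$. Direct the edges of these paths accordingly, and regard every other edge of $H[Y]$ as two opposite arcs. At each vertex of $Y$, equally many one-way arcs enter and leave.

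The strongly connected components of the unmarked blocks are called *regular cells*. We also regard each marked block as a *cell*. An edge between two cells is a *wire*, and it has a unique direction. We write $\varphi(e)$ for the height of the head of a wire $e$.

Suppose that $U\subseteq Y$ is entered by no arc from $Y-U$. Then $\operatorname{up}(U)=m(U)-i(U)$, and so (7) gives
$$m(U)=d|U|.\tag{10}$$

For a union $R$ of regular cells, let $E_R$ consist of the edges inside $R$ and the wires leaving $R$. Applying (10) to consecutive initial segments in a topological order of the cells of each block, we obtain
$$|E_R|=d|R|.\tag{11}$$
Equally many wires enter and leave $R$. For a single regular cell this number is at most $dM$, and it is positive since $H$ is connected.

Let $\Lambda(R)$ be the total slack of the arcs with tail in $R$. When we sum the slacks of the one-way arcs, the heights cancel except at the heads of the wires entering or leaving $R$. A two-way edge contributes twice its length. Hence
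$$\sum_{e\text{ enters }R}\varphi(e)-w(E_R)\le\sum_{e\text{ leaves }R}\varphi(e)-\tfrac12\Lambda(R).\tag{12}$$

Divide band $k$ into $M$ possibly empty *layers*, numbered $kM,\dots,kM+M-1$. Put its marked blocks in the lowest of these layers, and distribute its regular cells so that every wire leads to a strictly lower layer. Set $h_\ell=\theta_k$ for each layer $\ell$ of band $k$. With $\sigma=M\lambda/\delta$ we have
$$\sum_{\ell'\ge\ell}h_\ell/h_{\ell'}\le\sigma.\tag{13}$$
Let $W_\ell$ be the union of the layers up to and including $\ell$. By (8) and (10),
$$f_{\theta_k}(W_\ell)=f_k\quad\text{for every layer $\ell$ of band $k$.}\tag{14}$$

Put $K=3d^2$. A *patch* is a union $P$ of regular cells with a designated vertex $b_P\in P$, whose layer is denoted by $\ell(P)$, such that the following two conditions hold.

(P1) No cell of $P$ is below layer $\ell(P)$, and every wire leaving $P$ ends in $W_{\ell(P)}$.

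(P2) There are $K$ designated wires entering $P$, its *feeding wires*, from whose heads $b_P$ is reachable by directed paths in $P$.

**Lemma 5.1.** *There is a family $\mathcal P$ of disjoint patches, each of size $O(1)$ and no two joined by an edge, such that $|V|=O(t+|\mathcal P|)$.*

*Proof.* We process the cells in non-increasing order of layers. A processed cell is *live* or *dead*, and dead cells stay dead. When we reach a cell $C$, let $U(C)$ be the union of $C$ and the live cells from which $C$ is reachable through live cells. There are three cases.

1. If $C$ is marked, all cells of $U(C)$ die.
2. If $C$ is regular and fewer than $K$ wires enter $U(C)$, then $C$ becomes live.
3. Otherwise let $P$ consist of $U(C)$ and all live cells reachable from it through live cells. Record $P$, with any $b_P\in C$. All cells of $P$ die, and so do all live cells from which $P$ is reachable through live cells.

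After every step, each wire leaving a live cell leads to a live or an unprocessed cell. It follows that every recorded set satisfies (P1). The wires entering $U(C)$ come from cells that were already dead, so (P2) holds as well. No cell is live at the end, since a lowest live cell would have no outgoing wire.

In case 2, fewer than $2K$ edges join $U(C)$ to the rest of $H$. Hence $|U(C)|\le q(2K)$ by Lemma 2.3. The set of live cells from which $C$ is reachable through live cells can only shrink afterwards. Therefore case 1 kills at most $q(2K)$ vertices for each wire entering $C$, in addition to $C$ itself. By Lemma 4.3 this amounts to $O(t)$ vertices in total.

For the same reason, a directed path of live cells has at most $q(2K)$ cells. As regular cells have bounded size and boundedly many incident wires, each occurrence of case 3 kills $O(1)$ vertices.

Finally, every recorded patch is adjacent to $O(1)$ others. So we can select a constant fraction of them with no edges between them. $\square$

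Put $\gamma=1/(2K\sigma)$. A patch $P\in\mathcal P$ is *straight* if $\Lambda(P)\le\gamma h_{\ell(P)}$. For the head $v$ of any feeding wire of $P$, condition (P2) gives
$$s(v,b_P)\le\Lambda(P).\tag{15}$$

### 5.2 Simultaneous reductions

Let $e=uv$ be a wire whose head $v$ lies in a regular cell, in layer $\ell$ of band $k$. Put $F_e=F(b_P)$ if $e$ feeds a straight patch $P\in\mathcal P$, and put $F_e=F(v)$ otherwise. In the first case (15) gives
$$w(vb_P)\le\varphi(v)+\gamma h_{\ell(P)}\le4\theta_k.$$
So in both cases $F_e+v$ lies in $W_\ell$ and in a single $\theta_k$-cluster, while $u\notin W_\ell$.

A *unit* is a patch in $\mathcal P$, or a regular cell outside these patches. Its *level* is the lowest layer that it meets.

**Lemma 5.2.** *There is a family $\mathcal J$ of $O(t)$ units such that the following holds for every $\ell$. There is a union $R$ of units of level at most $\ell$, including all such units outside $\mathcal J$, and there are vertices $a_e\in F_e$, for which*
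$$H-R+\{ua_e: e=uv\text{ is a wire with }u\notin R,\ v\in R\}$$
*is minimally rigid, and the added edges are distinct.*

*Proof.* For each wire $e=uv$ with head $v$ in a regular cell, (1) provides a vector $g_e\in L(F_e+v)$ such that
$$\rho(e)+g_e\in\operatorname{span}\{\rho(ua):a\in F_e\}.\tag{16}$$
Put $g_e=0$ for all other edges. Taking coordinates in a fixed basis of $L(V)$, define the multilinear polynomial
$$\Delta(x)=\det\big(\rho(e)+x_eg_e:e\in E\big).$$
Since $H$ is minimally rigid, $\Delta(0)\ne0$.

We first show that $\deg\Delta=O(t)$. Suppose that $\prod_{e\in S}x_e$ has a non-zero coefficient. Then the vectors $g_e$ for $e\in S$, together with the vectors $\rho(e)$ for $e\notin S$, are linearly independent.

Fix a layer $\ell$ of band $k$. For every edge that is internal with respect to $\theta_k$ and $W_\ell$, both $\rho(e)$ and $g_e$ lie in $L_{\theta_k}(W_\ell)$, because the clusters are nested. The vector $g_e$ also lies in this space for every wire $e$ with head in layer $\ell$, and these wires are not internal. Thus $S$ contains at most $f_{\theta_k}(W_\ell)$ wires with head in layer $\ell$. By (14) and (6),
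$$|S|\le M\sum_k f_k=O(t).$$

Now introduce one variable for each unit, and substitute it for $x_e$ whenever the head of the wire $e$ lies in that unit. Replacing all positive exponents by one, we obtain a multilinear polynomial $Q$ with the same values at $0$–$1$ points. It has degree $O(t)$, and $Q(0)\ne0$.

Call a set of units *present* if its monomial has a non-zero coefficient in $Q$. Starting from the empty set and increasing $\ell$, choose $\mathcal J_\ell\supseteq\mathcal J_{\ell-1}$ to be inclusionwise maximal among the present sets of units of level at most $\ell$. Let $\mathcal J$ be the largest member of this chain. Then $|\mathcal J|\le\deg Q=O(t)$.

Fix $\ell$. Give value $0$ to the units of level greater than $\ell$, and value $1$ to the remaining units outside $\mathcal J_\ell$. By maximality, the coefficient of the product of all variables in $\mathcal J_\ell$ is unchanged. So the resulting multilinear polynomial is non-zero at some $0$–$1$ point. Let $R$ be the union of the units that receive value $1$.

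Expand this non-zero determinant using (16). It follows that each wire $e$ with head in $R$ can have its head moved to some $a_e\in F_e$ so that the rows remain independent. In particular, the resulting edges are distinct. By (11), exactly $d|R|$ of them meet $R$.

Deleting $R$ therefore leaves an independent graph with $d|V-R|-D$ edges. It contains the frames, so it has at least $d$ vertices. Hence it is minimally rigid. $\square$

### 5.3 The linear bound

**Theorem 5.3.** *For every $d\ge1$ there is a constant $c_d$ such that every instance of the metric shortest $T$-rigid subgraph problem in dimension $d$ has an optimal solution with at most $c_d|T|$ vertices.*

*Proof.* By Lemma 5.1 it suffices to show that $|\mathcal P|=O(t)$. Among the patches of level $\ell$ in $\mathcal P-\mathcal J$, let $\alpha_\ell$ be the number of straight ones and $\beta_\ell$ the number of the others.

Let $B$ be the set of wires whose heads lie in marked blocks or in units of $\mathcal J$. By Lemmas 4.3, 5.1, and 5.2 we have $|B|=O(t)$. We write $\ell(e)$ for the layer of the head of a wire $e$.

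Fix $\ell$, and take the set $R$ and the graph given by Lemma 5.2. This graph contains $T$. If the wire $e=uv$ enters $R$ and does not feed a straight patch, then
$$w(ua_e)\le w(e)+\varphi(v).$$
If it feeds a straight patch $P$, then by (15)
$$w(ua_e)\le w(e)+w(vb_P)+\varphi(b_P)\le w(e)+\varphi(v)+\gamma h_{\ell(P)}.\tag{17}$$

We modify this solution at each straight patch $P\notin\mathcal J$ of level exactly $\ell$. The tails of its feeding wires lie above layer $\ell$ and belong to no patch of $\mathcal P$. So all $3d^2$ feeding wires enter $R$, and at least $3d$ of them have been moved to the same vertex $a\in F(b_P)$.

Add the missing edges from $a$ to the rest of this frame. Restore the deleted vertex $b_P$, join it to the frame, and move these $3d$ edges from $a$ to $b_P$. Rigidity is preserved by Lemma 2.1(iv).

The added edges have total length at most $(2(d-1)+d)\varphi(b_P)$. For each moved edge, the bound (17) improves by $\varphi(b_P)$. So our upper bound on the total length decreases by at least $2\varphi(b_P)\ge h_\ell$.

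The final graph is a feasible solution, so it is no shorter than $H$. Using (12), we obtain
$$\alpha_\ell h_\ell+\tfrac12\Lambda(R)\le\sum_{e\text{ leaves }R}\varphi(e)+K\gamma\sum_{\substack{P\text{ straight}\\ \ell(P)\le\ell}}h_{\ell(P)}.$$

We have $\Lambda(R)\ge\beta_\ell\gamma h_\ell$. By (P1), every wire leaving $R$ ends in $W_\ell$. Every unit that meets $W_\ell$ and is not contained in $R$ belongs to $\mathcal J$. Hence the wires leaving $R$ belong to $B$, and
$$\alpha_\ell+\frac\gamma2\beta_\ell\le\sum_{\substack{e\in B\\ \ell(e)\le\ell}}\frac{h_{\ell(e)}}{h_\ell}+K\gamma\sum_{\substack{P\text{ straight}\\ \ell(P)\le\ell}}\frac{h_{\ell(P)}}{h_\ell}.$$

Put $\alpha=\sum_\ell\alpha_\ell$ and $\beta=\sum_\ell\beta_\ell$. Summing over $\ell$, and using (13) and $K\gamma\sigma=1/2$, we get
$$\alpha+\frac\gamma2\beta\le\sigma|B|+\frac12\big(\alpha+|\mathcal J|\big).$$
Thus $\alpha+\beta=O(t)$, and $|\mathcal P|\le\alpha+\beta+|\mathcal J|=O(t)$, as required. $\square$

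**Corollary 5.4.** *For every fixed $d$, the metric shortest $T$-rigid subgraph problem on $n$ vertices can be solved deterministically with $n^{O(|T|)}$ arithmetic operations.*

*Proof.* Enumerate the vertex sets $X\supseteq T$ with $|X|\le c_dt$. For each of them, find a shortest basis of the rigidity matroid of the complete graph on $X$ by the greedy algorithm.

A non-zero minor of the rigidity matrix is a polynomial of degree at most $d|X|$ in the coordinates of the vertices. So independence can be tested by trying all placements with coordinates in $\{0,\dots,d|X|\}$. There are $n^{O(t)}$ such placements. $\square$

## 6 Concluding remarks

**The constant.** The only non-explicit ingredient of $c_d$ is the function $q$ of Lemma 2.3, which we use at $6d^2$ and $27d^2$. An effective version of that lemma would make $c_d$ explicit. We do not know whether $c_d$ can be chosen polynomial in $d$.

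**The local version.** In the locally $T$-rigid variant proposed in [7], the terminals must be pairwise linked, but the graph need not be rigid. Our determinant argument uses the rigidity of the whole solution, and it remains open whether a linear bound holds for this variant when $d\ge3$.
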